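\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{The discrete Fourier transform of arbitrary length\\ as a low-rank matrix product operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of power-of-two length is compressible as a matrix product operator (MPO) with closed-form cores \cite{CSW,CL}. The known arguments split the length into small factors and give nothing when it is prime. We show that no factorization is needed. For every $N$ we give an explicit positional encoding of the indices in fewer than $\log_2N+2$ bits, in which the operator entanglement of the length-$N$ DFT is bounded by an absolute constant. We construct this DFT as a closed-form MPO on $n=\lceil\log_4N\rceil$ sites, with relative operator norm error $\ve$ and bond dimension $O(L^2)$, where $L=\log(n/\ve)/\log\log(n/\ve)$. The square is necessary: for prime $N$ and $1/N\le\ve\le1/n$, every additive encoding of bounded width and local dimension requires bond dimension $\Omega(L^2)$. This holds even in the Frobenius norm, where $O(L)$ suffices for powers of two. Ordinary binary digits, in any order fixed in advance, require bond dimension $N^{\Omega(1)}$ for almost all $N$. For registers stored in our encoding, we also obtain a nearest-neighbor circuit of nearly linear size that approximates the quantum Fourier transform modulo any $N$.
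\end{abstract}

\section{Introduction}

The discrete Fourier transform (DFT) and its quantum counterpart, the quantum Fourier transform (QFT), are simplest when the length $N$ is a power of two. The group $\Z_N$ then has a long chain of subgroups, from which both the fast Fourier transform (FFT) and the standard quantum circuit are built. In both settings this restriction was eventually removed. Rader \cite{Rader} and Bluestein \cite{Bluestein} gave FFTs of prime and arbitrary length, and Kitaev \cite{Kitaev} and Hales and Hallgren \cite{HH} gave quantum circuits for arbitrary moduli.

Tensor networks provide a third kind of fast transform. A vector stored as a matrix product state, or quantized tensor train (QTT) \cite{Oseledets,Khoromskij}, can be transformed in time polylogarithmic in $N$ as long as its ranks stay small \cite{DKS}. Chen, Stoudenmire, and White \cite{CSW} explained why: once the output bits are reversed, the power-of-two DFT has bounded operator entanglement and is close to a matrix product operator (MPO) of small bond dimension. Chen and Lindsey \cite{CL} then obtained the cores in closed form by Chebyshev interpolation, for every length $d^n$. Mixed radices have since been treated numerically \cite{HaHe}.

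Here the restriction has remained, since each of these constructions assigns one factor of $N$ to each site. There are several reasons to suspect that it is essential. First, the proofs discard the couplings between distant digits because they are integers, and this reflects the subgroup structure. Second, the reductions of Rader and Bluestein do not control tensor ranks. Third, padding the matrix with zeros and using binary digits fails: we show below that for almost every $N$ it leads to ranks $N^{\Omega(1)}$.

In this paper we show that the DFT of every length is nevertheless a low-rank MPO, provided that the digits are adapted to $N$. We use $n=\lceil\log_4N\rceil$ sites, and site $k$ carries two bits with place values
\[
2^{k-1}\qquad\text{and}\qquad 2^k\lceil N/4^k\rceil .
\]
The input and the output use the same digits in the same order. Write $L(x)=\log x/\log\log x$, and let $\ve\le1/16$. In these digits the operator entanglement is bounded independently of $N$, and an explicit MPO of bond dimension $O(L(n/\ve)^2)$ has relative error $\ve$, both entrywise and in the operator norm (Theorem~\ref{thm:mpo}). Piecewise polynomials, exponentials, shifts, and convolutions keep their low ranks. To our knowledge this is the first such compression for prime lengths.

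For powers of two, bond dimension $O(L(n/\ve))$ suffices in the Frobenius norm \cite{CSW,CL,Oseledets}. We prove that primality squares this cost. For prime $N$ and $\ve\ge1/N$, bond dimension $\Omega(L(1/\ve)^2)$ is necessary in every additive encoding of bounded width and local dimension (Theorem~\ref{thm:lower}). This class, defined in Section~\ref{sec:lower}, contains the mixed-radix systems with bounded radices as well as ours. Within it, the construction is therefore optimal up to a constant factor for prime $N$ and $1/N\le\ve\le1/n$. The results are asymptotic, and we have not tried to make the constants small.

Several ingredients have precedents. The recursive interpolation follows \cite{CL}. Removing a digit from both ends of an index at once is familiar from self-sorting in-place FFTs \cite{Temperton}, and absorbing a small displacement of the grid into a low-rank factor is the basis of the nonuniform FFT of \cite{RT}. The new point is that when the length is rounded at every level of a two-ended recursion, the rounding errors do not accumulate.

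The paper is organized as follows. Section~\ref{sec:prelim} defines the digits, and Section~\ref{sec:rank} bounds the ranks of the unfolding matrices. Section~\ref{sec:construction} constructs the MPO, and Section~\ref{sec:error} bounds its error. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:circuit} derives a quantum circuit.

\section{Preliminaries}\label{sec:prelim}

Put $e(x)=e^{-2\pi ix}$. For $N\ge2$, the \term{DFT matrix} has entries $e(st/N)$, where $0\le s,t<N$. Let $n=\lceil\log_4N\rceil$, and for $0\le k\le n$ define
\[
\nu_k=N/4^k,\qquad N_k=\lceil\nu_k\rceil,\qquad\delta_k=N_k-\nu_k\in[0,1).
\]
Then $N_n=1$, $\nu_k>1/4$, and $N_{k-1}\le4N_k\le N_{k-1}+3$.

A \term{digit} is a pair of bits $\sigma=(\sigma^-,\sigma^+)$. At site $k$ we attach to it the two numbers
\begin{equation}\label{eq:aeta}
a_k(\sigma)=\sigma^-+2N_k\sigma^+,\qquad
\eta_k(\sigma)=\sigma^-+2\delta_k\sigma^+=a_k(\sigma)-2\nu_k\sigma^+ .
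\end{equation}
Starting from $s_0=s$, define digits $\sigma_k$ and integers $s_k$ by
\begin{equation}\label{eq:peel}
s_{k-1}=\sigma_k^-+2s_k+2N_k\sigma_k^+,\qquad0\le s_k<N_k,\qquad k=1,\dots,n.
\end{equation}
This is the expansion of $s_{k-1}<4N_k$ in the mixed radix $(2,N_k,2)$, so it exists and is unique. Since $s_n=0$,
\[
s=\sum_{k=1}^n\left(2^{k-1}\sigma_k^-+2^kN_k\sigma_k^+\right).
\]
We call $\sigma_{1:n}$ the \term{folded digits} of $s$. For the prime $N=211$, for example, the four sites have place values $(1,106)$, $(2,56)$, $(4,32)$, and $(8,16)$. For $N=4^n$ we get the binary expansion folded in half.

The $N$ strings that arise in this way are \term{legal}. Vectors and matrices are extended by zero to all $4^n<4N$ strings, and $\Pi$ denotes the diagonal projection onto the legal ones. In particular, the DFT becomes a tensor $F(\sigma_{1:n},\tau_{1:n})$. It equals $e(st/N)$ if $\sigma_{1:n}$ and $\tau_{1:n}$ are the folded digits of $s$ and $t$, and it vanishes if either string is illegal.

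An \term{MPO} of \term{bond dimension} $r$ is a tensor of the form $A_1(\sigma_1,\tau_1)\cdots A_n(\sigma_n,\tau_n)$. The \term{cores} $A_k(\sigma,\tau)$ are matrices of size at most $r\times r$, the first being a row and the last a column. The $m$-th \term{unfolding matrix} of a tensor has rows indexed by the digits at sites $1,\dots,m$ and columns indexed by the remaining digits. The \term{ranks} of the tensor are the ranks of these matrices, and they are at most $r$ for an MPO of bond dimension $r$. We write $\|\cdot\|_\infty$ for the largest modulus of an entry, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For $F$ these equal $1$, $\sqrt N$, and $N$.

Interpolation is performed on the \term{Chebyshev--Lobatto grid} of $[0,3]$,
\[
c^\alpha=\tfrac32\left(1-\cos(\pi\alpha/K)\right),\qquad\alpha=0,\dots,K,
\]
with Lagrange polynomials $P^\alpha$. Note that $c^0=0$.

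Finally, legality can be checked with four states.

\begin{lem}\label{lem:mask}
For $g,g'\in\{0,1,2,3\}$, let $M_k^{gg'}(\sigma)=1$ if
\[
g=\min\{3,\ 2g'+1+N_{k-1}-2N_k-a_k(\sigma)\},
\]
and let $M_k^{gg'}(\sigma)=0$ otherwise. The indicator of the legal strings is $\sum_g[M_1(\sigma_1)\cdots M_n(\sigma_n)]^{g0}$. At every cut, the legal strings form a disjoint union of at most four products of a set of prefixes with a set of suffixes.
\end{lem}

\begin{proof}
Given any string, set $s_n=0$, $s_{k-1}=a_k(\sigma_k)+2s_k$, and $g_k=N_k-1-s_k$. By the uniqueness in \eqref{eq:peel}, the string is legal exactly when all $g_k\ge0$. We have $g_n=0$ and
\[
g_{k-1}=2g_k+1+N_{k-1}-2N_k-a_k(\sigma_k)\ge2g_k-3 .
\]
Hence $g_k\ge3$ implies $g_{k-1}\ge3$, and it suffices to track $\min\{3,g_k\}$. This is what the matrices $M_k$ do. The four products at cut $m$ correspond to the values of $\min\{3,g_m\}$, which depends only on the suffix.
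\end{proof}

\section{Rank bound}\label{sec:rank}

For any string, legal or not, and $0\le j\le m\le n$, define
\[
s_{j,m}=\sum_{k=j+1}^m2^{k-j-1}a_k(\sigma_k),\qquad
y_{j,m}=\sum_{k=j+1}^m2^{k-m-1}\eta_k(\sigma_k),\qquad
z_{j,m}=\sum_{k=j+1}^m2^{j-k}\sigma_k^+ .
\]
The same quantities for $\tau_{1:n}$ are written $t_{j,m}$, $y'_{j,m}$, and $z'_{j,m}$. By \eqref{eq:aeta},
\begin{equation}\label{eq:szy}
s_{j,m}=\nu_jz_{j,m}+2^{m-j}y_{j,m},\qquad0\le y_{j,m}<3,\qquad0\le z_{j,m}<1 .
\end{equation}
All the rounding errors $\delta_k$ sit in $y_{j,m}$, where they carry geometric weights.

Now take legal strings and a cut $m$, so that $s=s_{0,m}+2^ms_m$ and $t=t_{0,m}+2^mt_m$. Because $2^mz_{0,m}$ is an integer, \eqref{eq:szy} gives
\[
\frac{2^ms_{0,m}}{N}\equiv\frac{y_{0,m}}{\nu_m}\pmod1 .
\]
This congruence takes the place of a subgroup. Expanding the product $st$, we find
\begin{equation}\label{eq:cut}
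e\!\left(\frac{st}N\right)=
e\!\left(\frac{s_{0,m}t_{0,m}}N\right)
e\!\left(\frac{s_mt_m}{\nu_m}\right)
e\!\left(y_{0,m}\frac{t_m}{\nu_m}\right)
e\!\left(y'_{0,m}\frac{s_m}{\nu_m}\right).
\end{equation}
The first factor depends only on the digits to the left of the cut, and the second only on those to the right. Since $s_m,t_m\le N_m-1<\nu_m$, each remaining factor has the form $e(xy)$, with $y\in[0,3]$ determined on the left and $x\in[0,1]$ determined on the right. Interpolating these two factors gives the following bound.

\begin{prop}\label{prop:rank}
For every $N\ge2$ and $K\ge1$, each unfolding matrix of $F$ has an approximation of rank at most $16(K+1)^2$ whose entrywise error and relative Frobenius error are at most $2E_K+E_K^2$, where
\[
E_K=\frac{4\,(3\pi/2)^{K+1}}{(K+1)!}.
\]
\end{prop}

\begin{rem}
The squared singular values of an unfolding matrix of $F/N$ form a probability distribution, whose entropy is the \term{operator entanglement}. By Proposition~\ref{prop:rank}, the mean index of this distribution is bounded by an absolute constant. Hence so is its entropy.
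\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The nodal polynomial $\prod_\alpha(y-c^\alpha)$ has modulus at most $4(3/4)^{K+1}$ on $[0,3]$. The derivative of $y\mapsto e(xy)$ of order $K+1$ has modulus at most $(2\pi)^{K+1}$. The Hermite--Genocchi remainder formula therefore gives
\[
\Big|e(xy)-\sum_\alpha P^\alpha(y)e(xc^\alpha)\Big|\le E_K .
\]
Substitute this interpolant for the last two factors of \eqref{eq:cut}, and multiply by the two legality indicators. By Lemma~\ref{lem:mask}, the result has rank at most $16(K+1)^2$. The error is at most $2E_K+E_K^2$ on each of the $N^2$ legal entries and zero elsewhere.
\end{proof}

\subsection{Connection to other QTT operations}

A change of digits would be of little use if it destroyed the structure of the vectors to be transformed. The basic rank bounds known for binary digits \cite{Khoromskij,KKT} survive, up to constant factors.

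\begin{prop}
In folded digits, for every $N$:
\begin{enumerate}
\item[(a)] If $p$ is a polynomial of degree $D$ and $\omega\in\mathbb C$, the vector equal to $p(t)e^{\omega t}$ on an interval and to zero elsewhere has ranks at most $24(D+1)$.
\item[(b)] The indicator of $s+t\equiv u\pmod N$ has ranks $O(1)$. Hence cyclic shifts have ranks $O(1)$, and cyclic convolution with a vector of ranks at most $r$ has ranks $O(r)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $t=t_{0,m}+2^mt_m$, the function $p(t)e^{\omega t}$ is a sum of $D+1$ products across the cut. By \eqref{eq:peel}, the numerical order is the lexicographic order on $(\tau_1^+,\dots,\tau_m^+,t_m,\tau_m^-,\dots,\tau_1^-)$. For a fixed index $b$, the condition $t<b$ thus depends on the suffix only through the sign of $t_m-b_m$. An interval therefore costs a factor of at most $6$ in the rank, and legality costs a factor of $4$.

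(b) By \eqref{eq:szy}, $2^{-m}s\in s_m+[0,3)+\nu_m\Z$, and also $2^{-m}N\in\nu_m\Z$. The congruence forces the integer $s_m+t_m-u_m\in(-\nu_m,2\nu_m)$ to lie within distance $6$ of $\nu_m\Z$, which leaves $O(1)$ values. For each value, the congruence is a condition on the three prefixes alone. Legality costs a factor of $4^3$.
\end{proof}

\section{Interpolative construction}\label{sec:construction}

To assemble the separate cuts into one MPO, we pass the two real numbers $y_{0,m}$ and $y'_{0,m}$ along the chain. Let $G(y,y')$ be a matrix-valued entire function. Define $(\T_kG)(y,y')$ to be the $4\times4$ block matrix whose $(\sigma,\tau)$ block is
\[
e\!\left(\frac{a_k(\sigma)a_k(\tau)+y\,a_k(\tau)+y'a_k(\sigma)}{\nu_{k-1}}\right)
G\!\left(\frac{y+\eta_k(\sigma)}2,\frac{y'+\eta_k(\tau)}2\right).
\]
We claim that the $(\sigma_{j+1:m},\tau_{j+1:m})$ block of $(\T_{j+1}\cdots\T_mG)(y,y')$ is
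\begin{equation}\label{eq:product}
e\!\left(\frac{s_{j,m}t_{j,m}+y\,t_{j,m}+y's_{j,m}}{\nu_j}\right)
G\!\left(2^{j-m}y+y_{j,m},\ 2^{j-m}y'+y'_{j,m}\right).
\end{equation}
This follows by downward induction on $j$. Abbreviate $a=a_{j+1}(\sigma_{j+1})$, $b=a_{j+1}(\tau_{j+1})$, $\bar s=s_{j+1,m}$, and $\bar t=t_{j+1,m}$. Then $s_{j,m}=a+2\bar s$ and $t_{j,m}=b+2\bar t$, so the argument of $e$ in \eqref{eq:product} equals
\[
\frac{ab+yb+y'a}{\nu_j}+\frac1{\nu_{j+1}}\left(\bar s\bar t+\frac{y+a}2\,\bar t+\frac{y'+b}2\,\bar s\right).
\]
By \eqref{eq:aeta}, replacing $a$ and $b$ by $\eta_{j+1}(\sigma_{j+1})$ and $\eta_{j+1}(\tau_{j+1})$ in the second term changes it by the integer $\sigma_{j+1}^+\bar t+\tau_{j+1}^+\bar s$. Together with $y_{j,m}=2^{j-m}\eta_{j+1}(\sigma_{j+1})+y_{j+1,m}$, this gives the inductive step.

Set $R_n=1$ and $R_{k-1}=\T_kR_k$. Then \eqref{eq:product} gives the exact formula
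\[
F=\Pi\,R_0(0,0)\,\Pi .
\]
Next let $\I$ denote interpolation in both variables,
\[
(\I G)(y,y')=\sum_{\beta,\beta'}P^\beta(y)P^{\beta'}(y')\,G(c^\beta,c^{\beta'}),
\]
and insert it at every site:
\begin{equation}\label{eq:approx}
\tilde R_n=1,\qquad\tilde R_{k-1}=\T_k\I\tilde R_k,\qquad F_{\mathrm{MPO}}=\Pi\,\tilde R_0(0,0)\,\Pi .
\end{equation}
The grid values of $\tilde R_{k-1}$ are obtained from those of $\tilde R_k$ by attaching the core
\begin{equation}\label{eq:core}
\begin{split}
A_k^{\alpha\alpha',\beta\beta'}(\sigma,\tau)={}&
e\!\left(\frac{a_k(\sigma)a_k(\tau)+c^\alpha a_k(\tau)+c^{\alpha'}a_k(\sigma)}{\nu_{k-1}}\right)\\
&\times P^\beta\!\left(\frac{c^\alpha+\eta_k(\sigma)}2\right)
P^{\beta'}\!\left(\frac{c^{\alpha'}+\eta_k(\tau)}2\right).
\end{split}
\end{equation}
Thus $F_{\mathrm{MPO}}$ is an MPO of bond dimension $16(K+1)^2$, with cores
\[
A_k(\sigma,\tau)\otimes M_k(\sigma)\otimes M_k(\tau).
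\]
At the left end we set $\alpha=\alpha'=0$ and sum over the two row indices of $M_1$. At the right end we sum over $\beta,\beta'$ and set the two column indices of $M_n$ to $0$.

\section{Error bound}\label{sec:error}

The estimate in \cite{CL} loses a Lebesgue constant at each site. To obtain linear dependence on $n$, we extend the bond variables to the complex plane, as is done in the stability analysis of butterfly algorithms \cite{BBM}.

\begin{thm}\label{thm:mpo}
There is an absolute constant $C$ such that, for every $N\ge2$ and every integer $K\ge1$ with $n(C/K)^K\le1$, the MPO defined by \eqref{eq:approx} and \eqref{eq:core} satisfies
\[
\|F_{\mathrm{MPO}}-F\|_\infty\le n\left(\frac CK\right)^K,\qquad
\frac{\|F_{\mathrm{MPO}}-F\|_2}{\|F\|_2}\le n\left(\frac CK\right)^K .
\]
In particular, for $\ve\le1/16$, bond dimension $O(L(n/\ve)^2)$ suffices for relative error $\ve$ in the entrywise, operator, and Frobenius norms.
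\end{thm}

The operator norm requires control of the matrix $B_{j,m}$ with entries $e(s_{j,m}t_{j,m}/\nu_j)$, indexed by all strings on the sites $j+1,\dots,m$. This matrix is closely related to a pair of power-of-two DFTs.

\begin{lem}\label{lem:unitary}
Let $j<m$. With all sums taken over $j<k,l\le m$, put
\[
u=\sum_k2^{k-j-1}\sigma_k^-,\qquad u'=\sum_k2^{k-j-1}\tau_k^-,\qquad
q=\sum_{k,l}2^{-|k-l|}\,\delta_{\min(k,l)}\,\sigma_k^+\tau_l^+ .
\]
Let $V$ have entries $2^{j-m}e(uz'_{j,m})\,e(q)\,e(z_{j,m}u')$, and let $Y=\operatorname{diag}(y_{j,m})$. Then $V$ is unitary and
\begin{equation}\label{eq:series}
B_{j,m}=2^{m-j}\sum_{p\ge0}\frac{(-2\pi i/\nu_m)^p}{p!}\,Y^pVY^p .
\end{equation}
Consequently $\|B_{j,m}\|_2\le C_02^{m-j}$ for an absolute constant $C_0\ge1$.
\end{lem}

\begin{proof}
Drop the subscripts $j,m$. Write $2^{m-j}y=u+v$, where $v=\sum_k2^{k-j}\delta_k\sigma_k^+$, and likewise $2^{m-j}y'=u'+v'$. By \eqref{eq:szy},
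\[
\frac{st}{\nu_j}=uz'+(\nu_jzz'+zv'+z'v)+zu'+\frac{yy'}{\nu_m}.
\]
For $k\le l$, the coefficient of $\sigma_k^+\tau_l^+$ in the parentheses is
\[
2^{l-k}\nu_l+2^{l-k}\delta_l+2^{k-l}\delta_k=2^{l-k}N_l+2^{k-l}\delta_k,
\]
and the case $k>l$ is symmetric. So the expression in parentheses equals $q$ modulo $1$. Expanding $e(yy'/\nu_m)$ in its Taylor series gives \eqref{eq:series}.

The matrix $V$ is a composition of three unitaries: a normalized DFT of length $2^{m-j}$ taking $\tau^-$ to $\sigma^+$, the diagonal phase $e(q)$ on $(\sigma^+,\tau^+)$, and a normalized DFT taking $\tau^+$ to $\sigma^-$. The norm bound follows from $\|Y\|_2\le3$ and $\nu_m>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpo}]
For a matrix $X$ indexed by the strings on sites $m+1,\dots,n$, let $\|X\|$ denote either $\|X\|_\infty$ or $2^{m-n}\|X\|_2$. We treat both choices at once. In each case $\|B_{j,m}\otimes X\|\le C_0\|X\|$, and $\|DXD'\|\le\|D\|_\infty\|X\|\|D'\|_\infty$ for diagonal $D,D'$. For an entire function $G=\sum_{p,q}G_{pq}\,y^py'^q$ and $r\ge0$, put
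\[
[G]_r=\sum_{p,q}\|G_{pq}\|\,r^{p+q}.
\]

We first bound a product of exact steps. For $m>j$, \eqref{eq:szy} and $\nu_j>4^{m-j-1}$ give $0\le s_{j,m}/\nu_j\le7$. By \eqref{eq:product}, the operator $\T_{j+1}\cdots\T_m$ sends $G_{pq}y^py'^q$ to $D(B_{j,m}\otimes G_{pq})D'$. Here $D$ is diagonal with entries
\[
e(y's_{j,m}/\nu_j)\,(2^{j-m}y+y_{j,m})^p,
\]
and $D'$ is defined symmetrically. The Taylor coefficients of every entry of $D$ are bounded in modulus by those of $e^{14\pi y'}(2^{j-m}y+3)^p$. Therefore
\begin{equation}\label{eq:propagate}
[\T_{j+1}\cdots\T_mG]_r\le C_0\,e^{28\pi r}\,[G]_{2^{j-m}r+3}.
\end{equation}
The prefactor does not depend on the number of steps.

Next we bound the interpolation error. In one variable, $y^p$ is reproduced exactly if $p\le K$. Otherwise Newton's remainder formula gives the error
\[
h_{p-K-1}(y,c^0,\dots,c^K)\prod_\alpha(y-c^\alpha),
\]
where $h_l$ is the complete homogeneous symmetric polynomial of degree $l$. For $0\le x_i<\rho$, its generating function gives $h_l(x_1,x_2,\dots)\le\rho^l\prod_i(1-x_i/\rho)^{-1}$. Thus, for $\rho>\max\{r,3\}$, the error has $[\,\cdot\,]_r$ at most $\theta(r)\rho^p$, where
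\[
\theta(r)=\frac\rho{\rho-r}\left(\frac{r+3}{\rho-3}\right)^{K+1}.
\]
Applying this to both factors of each monomial $y^py'^q$, we obtain
\begin{equation}\label{eq:interp}
[(\I-1)G]_r\le\left(2\theta(r)+\theta(r)^2\right)[G]_\rho .
\end{equation}

The hypothesis implies $K\ge C$, so we may assume that $\rho:=K/400$ is at least $60$. Note that $e^{28\pi\rho}\le(5/4)^K$. Let $r_i=2^{-i}\rho+3$ for $i\ge1$. Then $\rho/(\rho-r_i)\le3$. The ratio $(r_i+3)/(\rho-3)$ is at most $2/3$ for $i=1$, and at most $\max\{\frac23\,2^{2-i},13/\rho\}$ for $i\ge2$. Hence every $\theta(r_i)\le1$, and
\[
S:=\sum_{i=1}^n\theta(r_i)\le9(2/3)^K+3n(13/\rho)^K .
\]

Telescoping \eqref{eq:approx} gives
\begin{equation}\label{eq:telescope}
\tilde R_j=R_j+\sum_{m=j+1}^n\T_{j+1}\cdots\T_m(\I-1)\tilde R_m .
\end{equation}
Let $\mu=\max_j[\tilde R_j]_\rho$, which is finite because the $\tilde R_j$ are entire. By \eqref{eq:propagate}, \eqref{eq:interp}, and \eqref{eq:telescope},
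\[
\mu\le C_0(5/4)^K(1+3S\mu).
\]
The coefficient of $\mu$ on the right is at most $27C_0(5/6)^K+9C_0n(6500/K)^K$. Under the hypothesis this is at most $1/2$, once $C$ is large enough. Thus $\mu\le2C_0(5/4)^K$.

Finally, use \eqref{eq:telescope} with $j=0$, \eqref{eq:propagate} with $r=0$, and \eqref{eq:interp} with $r=3$. Since $\theta(3)\le3(7/\rho)^K\le1$,
\[
\|\tilde R_0(0,0)-R_0(0,0)\|\le3nC_0\,\theta(3)\,\mu\le18C_0^2\,n\,(3500/K)^K .
\]
Multiplication by $\Pi$ does not increase either norm, and $2^n<2\sqrt N$. This proves both inequalities. The Frobenius bound follows from the entrywise one, because the error is supported on the $N^2$ legal entries.
\end{proof}

\begin{rem}
The proof does not use that $N$ is an integer. For real $N>1$ it applies to the fractional DFT $e(st/N)$ with integers $0\le s,t<N$, and with $\sqrt N$ in place of $\|F\|_2$. The result also extends to every finite abelian group, by placing the MPOs of its cyclic factors end to end. The bond dimension is unchanged. If $n$ is the total number of sites and $n(C/K)^K\le1$, the relative error is at most $2n(C/K)^K$.
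\end{rem}

\section{Lower bounds}\label{sec:lower}

Our construction carries two variables along the chain, whereas that of \cite{CL} carries one. We now show that for prime lengths no better choice of place values can remove the second variable.

An \term{encoding} of $\Z_N$ with \term{local dimension} $d$ is a bijection onto $\Z_N$ from a set of legal strings, all of one length, over an alphabet of size $d$. We call it \term{additive of width $w$} if the following hold at every cut.
\begin{enumerate}
\item[(i)] The legal strings are a union of at most $w$ products of a set of prefixes with a set of suffixes. On each product, the encoded residue is a function of the prefix plus a function of the suffix.
\item[(ii)] The number of prefixes of legal strings, times the number of their suffixes, is at most $wN$.
\end{enumerate}
Mixed-radix expansions whose radices multiply to $N$ have width $1$, in any order of the digits. Folded digits have $d=w=4$, by Lemma~\ref{lem:mask}.

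\begin{thm}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Let $K\ge1$ be an integer, put $\Gamma=(2C_1dw^4K^3)^K$, and suppose that every prime factor of $N$ exceeds $\Gamma$. Let $F$ be the DFT, extended by zero, in two possibly different additive encodings of its rows and columns. Suppose that both have the same number of sites, local dimension $d$, and width $w$. Then every MPO $\tilde F$ of bond dimension less than $K^2$ satisfies
\[
\|\tilde F-F\|_{\mathrm F}\ge\Gamma^{-2}\|F\|_{\mathrm F}.
\]
In particular, for fixed $d$ and $w$, prime $N$, and $1/N\le\ve\le1/16$, relative Frobenius error $\ve$ requires bond dimension $\Omega(L(1/\ve)^2)$.
\end{thm}

The proof rests on a quantitative relative of the uncertainty principle for groups of prime order \cite{Tao}. We use the Tur\'an--Nazarov inequality \cite{Nazarov}: there is an absolute constant $A$ such that, for every trigonometric polynomial $f$ with at most $K$ terms and every set $E\subset[0,1]$ of positive measure,
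\begin{equation}\label{eq:nazarov}
\sup_{[0,1]}|f|\le(A/|E|)^{K-1}\sup_E|f| .
\end{equation}
We transfer it to $\Z_N$ by the dilation argument used for rectification in additive combinatorics \cite{BLR}. Put $C_1=\max\{17,4A\}$.

\begin{lem}\label{lem:nazarov}
Let $0<\beta\le1$, and suppose that every prime factor of $N$ exceeds $(C_1/\beta)^K$. Let $\xi_1,\dots,\xi_K\in\Z_N$ be distinct, and let $T\subset\Z_N$ satisfy $|T|\ge\beta N$. Then the matrix $(e(\xi_it/N))_{i\le K,\,t\in T}$ has $K$ singular values that are at least $\sqrt N(\beta/C_1)^K$.
\end{lem}

\begin{proof}
Let $Q=\lceil16/\beta\rceil\le17/\beta$. Dirichlet's theorem on simultaneous approximation gives an integer $1\le g\le Q^K$ and integers $u_i\equiv g\xi_i\pmod N$ with $|u_i|\le N/Q$. By hypothesis, $g$ is invertible modulo $N$. So the $u_i$ are distinct, and after replacing $T$ by $g^{-1}T$ we may replace $\xi_i$ by $u_i$.

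Let $f(x)=\sum_ib_ie(u_ix)$ with $\sum_i|b_i|^2=1$, so that $\sup|f|\ge1$. Put $\lambda=\frac12\left(\frac\beta{4A}\right)^{K-1}$ and $E=\{x\in\mathbb R/\Z:|f(x)|\le\lambda\}$. Then $|E|<\beta/4$ by \eqref{eq:nazarov}. The function $|f|^2-\lambda^2$ is a nonzero trigonometric polynomial of degree at most $2N/Q$, so $E$ consists of at most $4N/Q$ arcs or points. Hence $E$ contains at most $\beta N/4+4N/Q\le\beta N/2$ of the points $t/N$. It follows that
\[
\sum_{t\in T}|f(t/N)|^2\ge\frac{\beta N}2\,\lambda^2\ge N(\beta/C_1)^{2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At a given cut, let $m_1$ and $m_2$ be the numbers of prefixes of legal strings in the row and column encodings. Both start at $1$, end at $N$, and grow by a factor of at most $d$ per site. Take the first cut at which one of them reaches $2w^3K^3$. By symmetry we may assume that $m_1$ does. Both are then less than $2dw^3K^3<N$, so the cut is internal. Let $U$ be the unfolding matrix of $F$ at this cut. We must show that $U$ is at Frobenius distance at least $N\Gamma^{-2}$ from all matrices of rank less than $K^2$.

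Suppose first that $m_2<w^2K$. Partition $U$ into blocks by fixing the prefix of $\tau$ and the suffix of $\sigma$. Each block is a submatrix of the DFT padded with zeros, so it has operator norm at most $\sqrt N$. By (ii), at most $m_2\cdot wN/m_1$ blocks are nonzero. Therefore
\[
\|U\|_2^2\le\frac{wm_2N^2}{m_1}\le\frac{N^2}{2K^2}.
\]
Since $\|U\|_{\mathrm F}=N$, the distance in question is at least $N/\sqrt2$.

Suppose now that $m_2\ge w^2K$. By (i), the row encoding has a product containing at least $N/w$ strings. By (ii), this product has at least $m_1/w^2\ge K$ prefixes. It also has at least $N/(wm_1)\ge\beta N$ suffixes, where $\beta=1/(2dw^4K^3)$. Let $\xi_1,\dots,\xi_K$ be the values of $K$ of its prefixes, and let $S$ be the set of values of its suffixes. Because the encoding is injective, the $\xi_i$ are distinct and $|S|\ge\beta N$. In the same way, the column encoding provides distinct $\zeta_1,\dots,\zeta_K$ and a set $T$ with $|T|\ge\beta N$.

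Thus $U$ has a submatrix with rows $(i,j)$, columns $(s,t)\in S\times T$, and entries
\[
e\!\left(\frac{(\xi_i+s)(\zeta_j+t)}N\right)=
e\!\left(\frac{\xi_i\zeta_j}N\right)e\!\left(\frac{\xi_it}N\right)e\!\left(\frac{\zeta_js}N\right)e\!\left(\frac{st}N\right).
\]
Up to phases on the rows and columns, this is the tensor product of two matrices covered by Lemma~\ref{lem:nazarov}. It therefore has $K^2$ singular values that are at least $N(\beta/C_1)^{2K}=N\Gamma^{-2}$, and so does $U$. This proves the inequality.

For the last assertion, take the largest $K$ with $\Gamma^2<1/\ve$. Then $\Gamma<N$ and $K=\Omega(L(1/\ve))$. If no such $K$ exists, then $L(1/\ve)$ is bounded and there is nothing to prove.
\end{proof}

\subsection{Comparison with binary digits}

The dependence of the place values on $N$ is also needed.

\begin{prop}\label{prop:binary}
For $2^{b-1}<N\le2^b$, pad the DFT with zeros to size $2^b\times2^b$ and view it as a tensor in the $2b$ binary digits of $s$ and $t$. Fix any ordering of these digits that is independent of $N$. For all but a fraction $O(2^{-b/16})$ of these $N$, and hence for almost all primes among them, every approximation with relative Frobenius error at most $1/2$ has an unfolding matrix of rank $\Omega(N^{1/16})$.
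\end{prop}

\begin{proof}
We may assume that $b$ is large. Call a bit high if its place value is at least $2^{3b/4}$, and let $p=\lfloor b/8\rfloor$. Cut at the first point where $p$ high bits of one variable, say $s$, lie to the left. At least $p$ high bits of $t$ then lie to the right. Write $s=s_L+s_R$ and $t=t_L+t_R$ accordingly, and let $U_N$ be the unfolding matrix.

Expand $\operatorname{Tr}(U_NU_N^*)^2$ as a sum over two rows and two columns. Each of the $2^{4b}$ terms equals $e(\Delta/N)$ for $N$ in some interval and vanishes for the other $N$, where
\[
\Delta=(s_L-s_L')(t_R-t_R')+(t_L-t_L')(s_R-s_R'),\qquad|\Delta|\le2^{2b+1}.
\]
Vary the $p$ high bits of $s_L$ with all other bits fixed. At most one choice has $|s_L-s_L'|<2^{3b/4-1}$. Outside this event, at most one choice of $p$ given high bits of $t_R$ has $|\Delta|<2^{3b/2-2}$. So $|\Delta|\ge2^{3b/2-2}$ for all but a fraction $2^{1-p}$ of the terms.

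For these terms we sum over $N$ using van der Corput's estimate \cite[Theorem 2.2]{GK}: if $|f''|\asymp\lambda$ on an interval of length at most $X$, then $\sum e(f(N))=O(X\lambda^{1/2}+\lambda^{-1/2})$. With $f(x)=\Delta/x$, $X=2^b$, and $\lambda=|\Delta|2^{-3b}$, the sum is $O(2^{3b/4})$. Hence the mean of $\operatorname{Tr}(U_NU_N^*)^2$ over $N$ is $O(2^{4b-b/8})$. By Markov's inequality, the trace is at most $2^{4b-b/16}$ for all but a fraction $O(2^{-b/16})$ of the $N$.

If $U_N$ has a rank-$r$ approximation with relative error at most $1/2$, its $r$ largest squared singular values sum to at least $3N^2/4$. The Cauchy--Schwarz inequality then gives $r\operatorname{Tr}(U_NU_N^*)^2\ge9N^4/16$, which completes the proof.
\end{proof}

\section{Connection to quantum circuits}\label{sec:circuit}

Coppersmith's approximate QFT \cite{Coppersmith} couples only qubits that are close to each other. The circuits for a general modulus \cite{Kitaev,HH} instead perform arithmetic on whole registers. Lemma~\ref{lem:unitary} restores locality when the register holds folded digits. We implement its low-rank factor by a linear combination of unitaries, an approach also used for the nonuniform QFT in \cite{AKY}.

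\begin{thm}
For every $N\ge2$ and $\ve\le1/16$, the QFT modulo $N$, with input and output in folded digits, can be implemented to error $\ve$ on all states supported on legal strings using
\[
O\big(n\log(n/\ve)\big)+\operatorname{polylog}(1/\ve)
\]
two-qubit gates between neighbors on a line. The circuit uses $O(1)$ ancillas per site and $\operatorname{polylog}(1/\ve)$ further ancillas at one end.
\end{thm}

\begin{proof}
Lemma~\ref{lem:unitary} with $j=0$ and $m=n$ gives
\[
\frac F{\sqrt N}=\nu_n^{-1/2}\sum_{p\ge0}\frac{(-2\pi i/\nu_n)^p}{p!}\,\Pi\,Y^pVY^p\,\Pi .
\]
The unitary $V$ consists of two $n$-qubit QFTs without bit reversal, the phase $e(q)$, and a swap within each site. Every controlled phase between sites $k$ and $l$ has angle $O(2^{-|k-l|})$. Dropping those with $|k-l|>b=\lceil\log_2(n/\ve)\rceil$ costs error $O(\ve)$. The others take $O(nb)$ nearest-neighbor gates, by moving each qubit past the sites within distance $b$ and back.

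The operator $Y=\sum_k2^{k-n-1}(\sigma_k^-+2\delta_k\sigma_k^+)$ is a linear combination of the identity and single-qubit Pauli $Z$ operators, with coefficients of total modulus at most $3$. At a cost of $O(\ve)$, we keep only its last $O(\log(1/\ve))$ sites and only the first $O(\log(1/\ve))$ terms of the series. Between the two projections there remains a linear combination of unitaries $Z_SVZ_{S'}$ of total weight $\Lambda=O(1)$, where $Z_S$ and $Z_{S'}$ are products of $Z$ operators on those last sites.

We implement this combination as in \cite{BCCKS}. Prepare a register specifying $p$ and one term from each factor of $Y$. Then apply the controlled $Z$ gates for $S'$, the circuit for $V$, and the controlled $Z$ gates for $S$, and undo the preparation. The resulting circuit $W$ uses $V$ once and $\operatorname{polylog}(1/\ve)$ further gates at the right end. With $P=\Pi\otimes|0\rangle\langle0|$,
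\[
PWP=\Lambda^{-1}N^{-1/2}F\otimes|0\rangle\langle0|+O(\ve).
\]
By rotating one more ancilla, we may assume that $\Lambda^{-1}=\sin\frac\pi{4J+2}$ for an integer $J=O(1)$. Since $N^{-1/2}F$ is unitary on the range of $\Pi$, $J$ rounds of robust oblivious amplitude amplification \cite{BCCKS,GSLW} implement it with error $O(\ve)$. Each round uses $W$, $W^*$, and two reflections about $P$. A reflection takes $O(n)+\operatorname{polylog}(1/\ve)$ nearest-neighbor gates, because we can run the automaton of Lemma~\ref{lem:mask} along the line, storing its state at each site, and then uncompute it. Rescaling $\ve$ by a constant finishes the proof.
\end{proof}

The gate count does not include conversion from binary digits. Thus, both as a tensor network and as a circuit, the Fourier transform is local for every length once the digits are chosen to fit that length. Our lower bound shows that, among additive encodings of bounded width and local dimension, a prime length squares the bond dimension. We do not know whether a non-additive encoding can avoid this cost.

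\end{document}
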